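# The Exact Price of Uniform Strategies in Adversarial Congestion Team Games with the MAX Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adversarial congestion team games of Orzech and Rinard with the MAX cost: $n$ agents independently choose $s$–$t$ paths, interceptors delay edges, and the team pays its latest arrival time. Orzech and Rinard approximate the price of uncorrelation (PoU) by restricting the agents to uniform distributions on disjoint paths. For every $n\ge2$, we prove that the worst-case loss from this restriction is exactly
$$\rho_n=\frac{en}{(e-1)n+1},$$
which increases to $e/(e-1)$. The lower bound holds on planar acyclic graphs with one interceptor. The upper bound holds on all directed graphs and is achieved in polynomial time.

We also prove computational lower bounds, assuming $\mathrm P\ne\mathrm{NP}$. If cycles are allowed, $\rho_n$ is exactly the approximation threshold of the uniform PoU for each fixed $n\ge2$. On acyclic graphs, the uniform PoU has no polynomial-time approximation scheme for any fixed $n\ge2$, and the PoU itself has none when $n$ is part of the input.

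## 1 Introduction

In an adversarial congestion team game [OR23], $n$ agents travel from $s$ to $t$ in an acyclic graph with unit-length edges. Each of $k$ interceptors adds a delay $\alpha$ to one edge. With the MAX cost, the team pays the time at which its last agent arrives. The *price of uncorrelation* $r$ is the ratio between the best costs that the team can guarantee without and with shared randomness.

Orzech and Rinard study $r$ through *uniform strategies*, in which every agent picks uniformly from one family of disjoint paths. These define a simpler index, the *uniform PoU* $r_U$. They prove that $r_U\le(1+\varepsilon)r$ once $k\alpha\ge m_cn|p_{max}|/\varepsilon$, where $m_c$ is the mincut size and $p_{max}$ is a longest path. They also give conditions under which no uniform strategy is exactly optimal for MAX. For their other cost function, SUM, they compute $r_U$ in polynomial time.

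This leaves two questions for MAX. How far can $r_U$ be from $r$ when $\alpha$ is arbitrary? And does the efficient algorithm carry over?

**Illustrating example.** Two roads, of lengths about $0$ and $K$, enter a small junction. Two more roads, of the same lengths, leave it. Section 4.1 gives a junction in which disjoint paths cannot cross, although two randomized paths can cross while using each edge at most once in expectation. Let $n=2$ and $k\alpha=6K$, and ignore additive constants.

Two disjoint paths then have lengths $0$ and $2K$. Mixing uniformly over them costs $\frac34\cdot 2K+\frac34\cdot6K=6K$, the same as using only a shortest path. Mixing over the two crossing routes, both of length $K$, costs only $K+\frac34\cdot6K=5.5K$.

### 1.1 Our results

All results concern the MAX cost. The first determines the worst gap.

**Theorem 1 (Informal version of Theorems 4 and 5).** *For every $n\ge2$, the supremum of $r_U/r$ over all games with $n$ agents is $\rho_n$. It is approached on planar acyclic graphs with $k=1$. A uniform strategy within $\rho_n$ of the unrestricted optimum can be found in polynomial time.*

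For example, $\rho_2\approx1.225$, $\rho_3\approx1.325$, and $\rho_n\to1.582$. The lower bound also applies to arbitrary mixtures over disjoint paths. For fixed $n$, our examples have $k\alpha=\Omega(m_c|p_{max}|)$, so the threshold in [OR23] must grow linearly with the mincut.

The same constant governs computation when the network may contain cycles.

**Theorem 2 (Informal version of Theorems 5 and 6).** *On directed graphs that may have cycles, and for every fixed $n\ge2$, the index $r_U$ can be approximated within $\rho_n$ in polynomial time. Every smaller constant factor is NP-hard.*

Finally, we return to acyclic graphs. Orzech and Rinard suggest that exact evaluation of the PoU may be hard. For MAX, even approximation is hard.

**Theorem 3 (Informal version of Theorem 7).** *Unless $\mathrm P=\mathrm{NP}$, on acyclic graphs $r_U$ has no polynomial-time approximation scheme for any fixed $n\ge2$, and $r$ has none when $n$ is part of the input.*

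We do not determine the best polynomial-time approximation factors on acyclic graphs. Theorem 5 shows that they are at most $e/(e-1)$.

### 1.2 Our techniques

*Preserving the order of paths.* We build a network of parallel tracks with different lengths. Disjoint paths cannot change their order, so some of them stay on slow tracks throughout. Randomized paths rotate through all tracks and have almost equal lengths. We choose the lengths so that discarding slow paths gains nothing.

*Thinning a strategy into a flow.* A delay on a short path can be hidden by another agent's long path. An optimal strategy may therefore overload the edges of short paths, and it cannot simply be rescaled into a good flow. We remove some probability from short paths and charge the removal to the difference between expected maximum length and mean length.

*Concavity as an integrality constraint.* With many agents, an edge carries paths of one length more efficiently than a mixture of lengths. This forces nearly optimal strategies to make discrete choices, and gives the hardness of $r$.

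### 1.3 Organization

Section 2 discusses related work, and Section 3 defines the model. Section 4 determines the loss of uniform strategies. Section 5 treats computation. The appendices contain the remaining proofs.

## 2 Related Work

*Team-maxmin equilibria.* Von Stengel and Koller [vK97] introduced these equilibria, and Basilico et al. [Bas+17] introduced the PoU. Hardness for general normal-form games [Han+08] uses arbitrary payoffs, whereas ours are travel times. The closest work is [OR23], whose model and reduction to identical agents we use. Bilò et al. [BMV23] study uniform mixing under link failures. We measure what such mixing loses under delays.

*Lengths of disjoint paths.* Minimizing the longest of a prescribed number of disjoint paths is hard [LMS90, Bha+25]. In our game the team chooses the number of paths, which makes a constant factor possible. Bhaskar et al. [Bha+25] prove that routing along disjoint paths is optimal in their train model, in contrast to Theorem 1. Baier et al. [Bai+10] give integrality gaps for flows with a strict length bound. Discarding the slowest paths of a mincost flow is a known bicriteria technique [Liu+18]. Our algorithm uses this idea, and the new part is its exact analysis against the interceptors.

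*Routing gadgets.* Our junction is a small version of the grid of Garg et al. [GVY97]. Naves et al. [NSV10] also use planarity to obtain lower bounds for single-commodity disjoint paths. Replacing junctions by instances of the two disjoint paths problem is due to Guruswami et al. [Gur+03]. Our formula graph adapts that of Even et al. [EIS76].

## 3 Preliminaries

### 3.1 Notations

We write $z_+=\max(z,0)$, reserve $e$ for Euler's number, and denote edges by $d$. Let
$$g_j(x)=1-(1-x)^j,\qquad g=g_n,\qquad c=\frac1{\rho_n}=1-\frac{n-1}{en}.$$
Throughout, $n\ge2$ unless stated otherwise. A $\gamma$-approximation of a number $z$ is a number in $[z,\gamma z]$. In computational statements, $\alpha$ is rational and $n$ is written in unary.

### 3.2 The model

**The graph.** $G$ is a directed multigraph with source $s$ and sink $t$. It may have cycles unless we call it acyclic. Paths are simple $s$–$t$ paths, $|p|$ is the number of edges of $p$, and $p_{min}$ is a shortest path. *Disjoint* means edge-disjoint.

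**The cost function.** If the agents choose paths $a_1,\dots,a_n$ and the interceptors choose edges $d_1,\dots,d_k$, the cost is
$$\max_i\Big(|a_i|+\alpha\sum_j1\{d_j\in a_i\}\Big).$$
The cost of a mixed team strategy is its expected cost against the worst choice of edges. Put $A=k\alpha$. For a distribution $X$ on paths and independent $a_1,\dots,a_n\sim X$, define
$$M(X)=\mathbb E\max_i|a_i|,\qquad F(X)=\max_d\ \mathbb E\max_i\big(|a_i|+A\cdot1\{d\in a_i\}\big).$$
The *load* of an edge $d$ is $\Pr_{a\sim X}(d\in a)$.

**Price of uncorrelation.** Let OPT be the least cost of a product strategy, and COR the least cost of a correlated strategy. Let UNI be the least cost when all agents independently use the uniform distribution $U_P$ on a family $P$ of disjoint paths. Then
$$r=\mathrm{OPT}/\mathrm{COR},\qquad r_U=\mathrm{UNI}/\mathrm{COR}.$$
Appendix A checks that this agrees with the definition of $r_U$ in [OR23].

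### 3.3 General lemmas

The first two lemmas are routine. The reduction to identical agents is Lemma 13 of [OR23].

**Lemma 1.** *A product strategy costs at least $F(X)$, where $X$ is the average of its marginals. The strategy $X^n$ costs exactly $F(X)$. For disjoint $P$, we have $F(U_P)=M(U_P)+Ag(1/|P|)$.*

**Lemma 2.** *Let $f$ assign nonnegative weights to paths, with total weight at most 1 on each edge. For every real $\tau$,*
$$\sum_pf(p)(\tau-|p|)\le\max_P\sum_{p\in P}(\tau-|p|),$$
*where $P$ ranges over disjoint families, including the empty one. Moreover, $\mathrm{COR}=\min_{P\neq\emptyset}\big(A+\sum_{p\in P}|p|\big)/|P|$, which is computable in polynomial time.*

The third lemma limits how much of a delay can be hidden. Given $X$, write
$$H(z)=\Pr_{a\sim X}(|a|\le z),\qquad D(z)=\int_z^\infty\big(1-H(y)^{n-1}\big)\,dy.$$

**Lemma 3.** *If the edge $d$ has load $x>0$, then*

1. $F(X)-M(X)\ge g(x)\big(A-M(X)+|p_{min}|\big)$;
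2. $F(X)-M(X)\ge Ag(x)-\frac n{n-1}\,g_{n-1}(x)\,\mathbb E\big[D(|a|)\mid d\in a\big]$.

## 4 The Loss of Uniform Strategies

The proofs of this section's lemmas are in Appendix B.

### 4.1 Planar graphs

**Switches.** A *switch* is a directed graph with two inputs $I_1,I_2$, which have no incoming edges, and two outputs $O_1,O_2$, which have no outgoing edges. It is *blocking* if it has no disjoint pair of paths $I_1\to O_2$ and $I_2\to O_1$.

The *grid switch* has four edges called cells, indexed by $(i,j)\in\{1,2\}^2$. Connecting edges form two rows and two columns:
$$I_1\to(i,1)\to(i,2)\to O_2,\qquad I_2\to(1,j)\to(2,j)\to O_1 .$$
Each connecting edge enters a cell at its tail or leaves a cell from its head.

Every $I_1\to O_2$ path contains both cells of a row. Every $I_2\to O_1$ path contains both cells of a column. Hence this switch is blocking. However, a uniformly random row and a uniformly random column together use each edge at most once in expectation.

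**The network.** Define the nondecreasing function
$$q(z)=0\quad(0\le z\le1/e),\qquad q(z)=1-\frac{n-1}{enz}\quad(1/e<z\le1).$$
Direct integration gives, for $0<\theta\le1$,
$$\int_0^1q(z)\,dz=c-\frac1e,\qquad \theta^{-n}\int_0^\theta q(z)\,nz^{n-1}dz=\Big(1-\frac1{e\theta}\Big)_+ . \tag{1}$$

Take a switch $W$ with $h$ edges and an integer $m$. The network $G_m(W)$ has $m$ tracks, each starting with an edge out of $s$. Repeat the following round $m$ times.

1. Extend each track $j$ by a path of $h\lceil m^2q(j/m)\rceil$ edges.
2. For $j=1,\dots,m-1$ in order, feed tracks $j,j+1$ into $I_1,I_2$ of a new copy of $W$. The two tracks continue along new edges out of $O_1,O_2$, respectively.

Finally, all tracks enter $t$. Set $L=hm^3$, $k=1$ and $\alpha=h\lceil m^4/(en)\rceil$. In the next two lemmas, the hidden constants depend only on $n$.

**Lemma 4.** *If $W$ is the grid switch, then $\mathrm{OPT}\le(c+O(1/m))L$. If $W$ is not blocking, then $\mathrm{UNI}\le(c+O(1/m))L$.*

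**Lemma 5.** *If $W$ is blocking and $X$ is supported on disjoint paths, then $F(X)\ge(1-O(1/m))L$.*

With the grid switch, the network is planar and acyclic, and has mincut $m$. All vertices other than $s,t$ have degree at most 3, so edge-disjoint paths are also internally vertex-disjoint. Lemmas 1, 4 and 5 give the lower bound.

**Theorem 4.** *For every $n\ge2$ and $\varepsilon>0$, there is a game on a planar acyclic graph with $k=1$ in which every product strategy supported on one family of disjoint paths costs at least $(\rho_n-\varepsilon)\mathrm{OPT}$. In particular, $r_U\ge(\rho_n-\varepsilon)r$.*

### 4.2 General $s$–$t$ graphs

Consider the following algorithm. For each $i\le m_c$, compute $i$ disjoint paths of minimum total length by mincost flow [AMO93]. For each $j\le i$, evaluate the uniform strategy on the $j$ shortest of them, using Lemma 1. Return the cheapest of these strategies, and call its cost $R$.

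**Theorem 5.** *For every directed graph, $n\ge2$, $k\ge1$ and $\alpha>0$,*
$$\mathrm{OPT}\le\mathrm{UNI}\le R\le\rho_n\,\mathrm{OPT}.$$
*Hence $r\le r_U\le\rho_nr$, and both indices have polynomial-time $\rho_n$-approximations.*

We must show that $F(X)\ge cR$ for every $X$. In this subsection and its proofs, we measure path lengths and costs on the scale $z\mapsto(z-|p_{min}|)/A$. The inequality on this scale implies the original one, because $c\le1$. Shortest paths now have length 0, the delay is 1, and $R\le1$.

Write $\ell(p)$ for the new length of $p$, and $S_i$ for the least total length of $i$ disjoint paths, with $S_0=0$. Let
$$Y(\tau)=\max_{0\le i\le m_c}(i\tau-S_i).$$
The first step says that if all the algorithm's candidates are expensive, then every large disjoint family is long on average.

**Lemma 6.** *For $1\le i\le m_c$, we have $S_i/i+g(1/i)\ge cR$.*

Now fix $X$ with $F=F(X)\le T:=cR$. Put $M=M(X)$ and $B=F-M$. Lemma 3(1) gives $0<B\le T$. Define
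$$u=(1-B)^{1/n},\qquad\beta=1-u,\qquad w=\Big(1+\frac B{1-T}\Big)^{-1/n}.$$
Thus $g(\beta)=B$, and $u^n,w^n\ge1-T$. Call $\tau$ *admissible* if, for every $y\in[w,u]$,
$$\tau\le\Phi(u,y):=\frac{\frac1n\sum_{j=0}^{n-1}u^jy^{n-1-j}}{\frac1{n-1}\sum_{j=0}^{n-2}y^j}.$$
Admissibility is the condition under which thinning turns $X$ into a feasible flow.

**Lemma 7.** *Every admissible $\tau$ satisfies $F\ge\tau-\beta Y(\tau)+g(\beta)$.*

**Lemma 8.** *Some admissible $\tau$ satisfies $\tau-\beta Y(\tau)+g(\beta)\ge T$.*

These lemmas show that $F\le T$ implies $F\ge T$. So $F(X)\ge cR$ for all $X$, which proves Theorem 5.

## 5 Computing the PoU

By Lemma 2, approximating $r$ or $r_U$ is equivalent to approximating OPT or UNI, respectively.

### 5.1 Graphs with cycles

**Theorem 6.** *Fix $n\ge2$ and $1\le\gamma<\rho_n$. On directed graphs that may have cycles, $\gamma$-approximating $r_U$ is NP-hard, even for $k=1$.*

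*Proof.* It is NP-hard to decide whether a directed graph has disjoint paths $s_1\to t_1$ and $s_2\to t_2$ [FHW80]. Turn an instance into a switch $W$ by adding the edges $I_1s_1$, $I_2s_2$, $t_1O_2$ and $t_2O_1$. Then $W$ is blocking exactly when the answer is no.

For constant $m$, the network $G_m(W)$ can be built in polynomial time. Lemmas 4 and 5 separate the values of UNI in the two cases by a factor $\rho_n-O(1/m)$. This exceeds $\gamma$ for large $m$. ∎

### 5.2 Acyclic graphs

**Theorem 7.** *There is an $\varepsilon>0$ such that $(1+\varepsilon)$-approximating $r$ is NP-hard on acyclic graphs with $k=1$, when $n$ is part of the input. For every fixed $n\ge2$, there is an $\varepsilon>0$ for which the same holds for $r_U$.*

Both reductions use one graph built from a Boolean formula. For $r_U$, disjointness directly encodes an assignment. For $r$, the agents may split their probability between the two values of a variable, and we show that doing so is strictly wasteful. The proof is in Appendix C.

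## A Proofs of General Lemmas

*Proof of Lemma 1.* By convexity of the maximum, the cost under $(d_1,\dots,d_k)$ is at most the average over $j$ of the costs under $(d_j,\dots,d_j)$. So the interceptors may all choose one edge.

Fix that edge, and let $Q_z$ be the set of paths with travel time at most $z$. For marginals $\sigma_i$, AM–GM gives $\prod_i\sigma_i(Q_z)\le X(Q_z)^n$. Hence averaging does not increase the expected maximum.

Under $U_P$, any edge is used with probability at most $g(1/|P|)$. Delaying an edge of a longest path of $P$ adds exactly $A$ whenever that path is used. ∎

*Proof of Lemma 2.* The left side is a linear function of the edge flow induced by $f$. Over unit-capacity $s$–$t$ flows of nonnegative value, this function has an integral maximizer [AMO93]. The maximizer decomposes into disjoint paths and cycles, and deleting cycles only helps. This proves the inequality.

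Correlated agents do best by all following one random path. If that path has maximum load $x$, the cost is $\mathbb E|a|+Ax$. Let $\tau$ be the stated minimum, which is attained by a uniform distribution. Applying the inequality to $f=X/x$ gives $(\tau-\mathbb E|a|)/x\le A$. Hence $\mathrm{COR}=\tau$, and $m_c$ mincost flow computations find it. ∎

*Agreement with [OR23].* Their denominator in $r_U$ allows only uniform distributions, and Lemma 2 shows that this loses nothing. They also require $P$ to consist of the shortest members of a maximal disjoint family. Every optimal $P$ has this form. Indeed, a path disjoint from $P$ and shorter than its longest member could replace that member and lower the cost.

*Proof of Lemma 3.* Let $\Delta(h,x)=h^n-(h-x)_+^n$, which is concave in $x$ and vanishes at $x=0$. Put
$$x(z)=\Pr\big(d\in a,\ |a|\le z<|a|+A\big)\le x.$$
Delaying $d$ raises the expected maximum by $\int\Delta(H(z),x(z))\,dz$. By concavity,
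$$F(X)-M(X)\ge\int\frac{x(z)}x\Delta(H(z),x)\,dz=\mathbb E\Big[\int_{|a|}^{|a|+A}\Delta(H(z),x)\,dz\ \Big|\ d\in a\Big].\tag{2}$$
For $h\in[0,1]$ we have $(h-x)_+\le h(1-x)$, so $\Delta(h,x)\ge h^ng(x)$. Item 1 follows, because $\int_{|p_{min}|}^\infty(1-H^n)=M(X)-|p_{min}|$.

For item 2, concavity of $y\mapsto g_{n-1}(\min(y,1))$ gives, for $0<h\le1$,
$$\partial_h\Delta(h,x)=nh^{n-1}g_{n-1}(\min(x/h,1))\le nh^{n-2}g_{n-1}(x).$$
Integrating from $h$ to 1 yields $\Delta(h,x)\ge g(x)-\frac n{n-1}g_{n-1}(x)(1-h^{n-1})$. Substitute this in (2). ∎

## B Omitted Proofs in Section 4

*Proof of Lemma 4.* Start one route on each track, and let the two routes cross at every switch. A round moves the route on track 1 to track $m$, and every other route from track $j$ to track $j-1$. Each route therefore uses each of the $m$ extension lengths once.

Switches, connecting edges and rounding contribute $O(hm^2)=O(L/m)$ to a route. By (1) and monotonicity of $q$, each route has length at most $(c-1/e+O(1/m))L$.

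Let $X$ choose a uniformly random route. If $W$ is not blocking, realize the crossings by disjoint paths, so that $X$ is a uniform strategy. If $W$ is the grid switch, realize them by random rows and columns. In both cases every load is at most $1/m$. The delay therefore adds at most $An/m=(1/e+O(1/m))L$. ∎

*Proof of Lemma 5.* Number the paths in the support by the order of their initial tracks. Each track carries at most one path at any point. Two paths entering a switch leave in the same order, since it is blocking. A lone path can move only to the vacant adjacent track. Hence the order never changes.

The $i$th path is thus always on a track numbered at least $i$, and has length at least $Lq(i/m)$.

Let $x\ge1/m$ be the largest probability of a path, and put $\theta=1/(mx)$. The index $I$ of a random path satisfies $\Pr(I/m\le z)\le z/\theta$. So $I/m$ stochastically dominates the uniform distribution on $[0,\theta]$. By (1),
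$$M(X)\ge L\big(1-mx/e\big)\ge L-nAx.$$
We may assume $F(X)<L$, so $M(X)<L$. Since $A\ge mL/(en)$, Lemma 3(1) gives $x\le g(x)\le L/(A-L)=O(1/m)$. Applying it again, with $g(x)\ge nx(1-nx)$,
$$F(X)\ge M(X)+(1-O(1/m))\,nAx\ge(1-O(1/m))L.\qquad∎$$

The remaining proofs use the scale of Section 4.2.

*Proof of Lemma 6.* Let $\ell_1\le\dots\le\ell_i$ be the lengths in the algorithm's $i$th family. For real $v\in(0,i]$, put
$$\mu(v)=v^{-n}\int_0^v\ell_{\lceil z\rceil}\,nz^{n-1}dz.$$
For integer $v$, this is the expected maximum length under the uniform strategy on the $v$ shortest paths. Hence
$$\mu(v)+g(1/v)\ge R.\tag{3}$$
Between consecutive integers, $\mu(v)$ is affine and $g(1/v)$ is concave as functions of $v^{-n}$. So (3) holds for all real $v\in[1,i]$.

Let $b=g(1/i)$. We may assume $b<R$, as otherwise the lemma is immediate. Concavity gives $g(1/v)\le bi/v$ for $v\in[1,i]$. For $v<1$ we have $bi/v\ge1\ge R$. Therefore
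$$\mu(\theta i)\ge(R-b/\theta)_+\qquad(0<\theta\le1).$$
Almost everywhere, $\ell_{\lceil v\rceil}=\mu(v)+v\mu'(v)/n$. Integration by parts gives
$$\frac{S_i}i=\frac{\mu(i)}n+\frac{n-1}n\int_0^1\mu(\theta i)\,d\theta\ \ge\ R-b-\frac{n-1}n\,b\ln\frac Rb .$$
Finally, $b\ln(R/b)\le R/e$. ∎

*Proof of Lemma 7.* If $\tau\le M$, the claim follows from $Y\ge0$. Assume $\tau>M$. Since $0\le D(\ell(p))\le M$, the weights
$$f(p)=\frac{X(p)}\beta\Big(1-\frac{D(\ell(p))}\tau\Big)$$
are nonnegative.

Consider an edge $d$ of load $x>0$, and put $\bar D=\mathbb E[D(\ell(a))\mid d\in a]$. Its total weight is $x(1-\bar D/\tau)/\beta$, which is at most 1 if $x\le\beta$. Otherwise let $y=1-x<u$. Lemma 3(1) gives
$$y^n\ge1-\frac B{1-M}=\frac{1-F}{1-F+B}\ge w^n.$$
Lemma 3(2) and admissibility then give
$$\bar D\ge\frac{(n-1)(u^n-y^n)}{n(1-y^{n-1})}=\frac{x-\beta}x\,\Phi(u,y)\ge\frac{x-\beta}x\,\tau .$$
So the weight is again at most 1. By Lemma 2,
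$$\beta Y(\tau)\ge\mathbb E\Big[(\tau-\ell(a))\Big(1-\frac{D(\ell(a))}\tau\Big)\Big]\ge\tau-\mathbb E\,\ell(a)-\mathbb E\,D(\ell(a))=\tau-M.$$
The last equality holds because $D(z)=\mathbb E(\max_{i\ge2}\ell(a_i)-z)_+$. Now use $F=M+g(\beta)$. ∎

*Proof of Lemma 8.* Let $\tau_0=T-g(\beta)+\beta g'(\beta)$. Lemma 6 and the tangent to $g$ at $\beta$ give
$$S_i\ge iT-ig(1/i)\ge i\tau_0-g'(\beta).$$
Hence $Y(\tau_0)\le g'(\beta)$, and $\tau_0$ satisfies the required inequality. We show that $\tau_0$ is admissible, except in one case where we choose a different value.

For $n=2,3$ we will use
$$w\ge w_0(u):=\Big(1+\frac{1-u^n}{1-c}\Big)^{-1/n}.$$
The function $w_0$ is a decreasing convex function of a concave function, so it is convex. Its derivative is $u^{n-1}w_0^{n+1}/(1-c)$.

**Case $n\ge4$.** Put $\zeta=u^{(n-1)/2}$. For $y\in[w,u]$ we have $y^n\ge1-c\ge e^{-n/(n-1)}$. Thus $y=e^{-\sigma/(n-1)}$ for some $\sigma\in(0,1]$.

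By AM–GM, the numerator of $\Phi$ is at least $\zeta e^{-\sigma/2}$. Its denominator is $(1-e^{-\sigma})/((n-1)(1-y))$. Using $1-e^{-z}\ge ze^{-z/2}$, we have $(n-1)(1-y)\ge\sigma e^{-1/6}$. Therefore
$$\frac{\Phi(u,y)}\zeta\ge e^{-1/6}\frac{\sigma/2}{\sinh(\sigma/2)}\ge e^{-1/6}\frac{1/2}{\sinh(1/2)}>0.81 .$$

AM–GM also gives $B\ge n\beta\zeta$, so $\beta g'(\beta)\le\zeta B$. Hence
$$\tau_0/\zeta\le c+(c-B)(1/\zeta-1).$$
Let $z=\sqrt{1-B}$. Since $B\le c<3/4$, we have $z>1/2$ and $0\le c-B\le z^2-1/4$. Bernoulli's inequality gives $1/\zeta-1\le\frac{n-1}n(1/z-1)$. Moreover,
$$\Big(z^2-\frac14\Big)\Big(\frac1z-1\Big)=\Big(z-\frac12\Big)(1-z)\Big(1+\frac1{2z}\Big)\le\frac19 .$$
Indeed, the product is at most $\frac1{18}\cdot2$ for $z\le\frac23$, and at most $\frac1{16}\cdot\frac74$ otherwise. It follows that
$$\frac{\tau_0}\zeta\le1-\frac{n-1}n\Big(\frac1e-\frac19\Big)<0.81 .$$

**Case $n=3$.** Here $u>0.62$ and $\tau_0\le3u^2-2u^3-0.245$. We have $w_0(0.77)>0.6774$ and $0.5<w_0'(0.77)<0.51$. The tangent at this point gives $w\ge u/2+0.29$ on $[0.62,1]$.

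The function $\Phi(u,y)=\frac{2(u^2+uy+y^2)}{3(1+y)}$ increases in $y\ge0$. Substituting $y=u/2+0.29$ and clearing denominators, it suffices to show that
$$Q(u)=3u^4+3.24u^3-8.11u^2+1.5275u+1.11635\ge0 .$$
On $[0.62,1]$ we have $Q''>9$. Also $Q(0.75)>0.016$ and $Q'(0.75)=-0.1075$. Thus $Q>0.016-0.1075^2/18>0$.

**Case $n=2$, $R\le5/6$.** Here $T<0.69$, so $w>0.55$. For $y\ge w$,
$$\Phi(u,y)=\frac{u+y}2\ge0.775-\frac\beta2\ge0.69-\beta^2\ge\tau_0 .$$

**Case $n=2$, $5/6\le R\le1$.** We have $u>0.427$, $w_0(0.827)>0.6065$ and $1<w_0'(0.827)<1.004$. The tangent gives $w\ge u-2/9$, so every $\tau\le8/9-\beta$ is admissible. Choose
$$\delta=\tfrac23\big(R-\tfrac56\big),\qquad\tau=R-\delta-\beta=\tfrac R3+\tfrac59-\beta .$$
We must prove $\tau-\beta(i\tau-S_i)+g(\beta)\ge T$ for every $i$. For $i\le1$, the left side is at least $R-\delta\ge8R/9>T$.

For $i\ge2$, use the lengths $\ell_l$ from Lemma 6, and put $J_j=\sum_{l\le j}(2l-1)\ell_l$. We have $J_1\ge0$, and (3) gives $J_j\ge j^2R-(2j-1)$ for $j\ge2$. The sum $S_i=\sum_{j\le i}(J_j-J_{j-1})/(2j-1)$ is a nonnegative combination of the $J_j$. Substituting their lower bounds gives
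$$S_i\ge\big(i-\tfrac23\big)R-\sigma_i,\qquad\sigma_i=1+\sum_{j=3}^i\frac2{2j-1}.$$
It therefore suffices to show
$$\frac R{2e}-\delta-b_i\beta+(i-1)\beta^2\ge0,\qquad b_i=\sigma_i+\tfrac23R-1-i\delta .$$
This expression is affine in $R$, so we check the two endpoints. By the discriminant, it is enough to have $b_i\le0.78\sqrt{i-1}$ at $R=5/6$, and $b_i\le0.53\sqrt{i-1}$ at $R=1$. The following values, rounded up, satisfy these bounds.

| $i$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $b_i$ at $R=5/6$ | 0.56 | 0.96 | 1.25 | 1.47 | 1.65 |
| $b_i$ at $R=1$ | 0.45 | 0.74 | 0.91 | 1.02 | 1.09 |

For $i\ge7$, the increment $b_i-b_{i-1}$ is $\frac2{2i-1}\le0.39/\sqrt{i-1}$ at $R=5/6$, and at most half of this at $R=1$. Since $\sqrt{i-1}-\sqrt{i-2}\ge1/(2\sqrt{i-1})$, induction completes the proof. ∎

## C Omitted Proofs in Section 5

We prove Theorem 7. Feige [Fei98] shows the following for some $\delta>0$. Given a formula with three distinct variables per clause and five occurrences per variable, it is NP-hard to distinguish satisfiability from the case where every assignment violates a $\delta$ fraction of the clauses.

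Add the clause $v\vee\bar v$ for each variable $v$, and then repeat every clause three times. A constant gap remains. There are now $N$ variables and $8N$ clauses, and each variable lies in 18 clauses. Taking disjoint copies makes $N$ as large as needed.

**The graph.** Let $K=N$ and $\kappa\in\{1,2\}$.

- Each variable $v$ has an edge $sv^-$ and a path of length $K$ from $v^+$ to $t$. Two *lanes* of constant length join $v^-$ to $v^+$, one for each literal. A lane contains one marked edge for each clause containing its literal. Marked edges share no endpoints and avoid $v^\pm$.
- Each clause $C$ has a path of length $\kappa K$ from $s$ to $C^-$ and an edge $C^+t$. We join $C^-$ to the tails of the marked edges of $C$, and their heads to $C^+$.

The graph is acyclic, and its paths have four types.

| Type | Enters through | Leaves through | Length |
|---|---|---|---|
| short | a variable | a clause | $O(1)$ |
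| variable | a variable | that variable | $K+O(1)$ |
| clause | a clause | a clause | $\kappa K+O(1)$ |
| long | a clause | a variable | $(\kappa+1)K+O(1)$ |

All $O(1)$ terms are nonnegative. A variable path follows an entire lane. A clause path entering through $C$ uses a marked edge of $C$.

A satisfying assignment gives $9N$ disjoint paths: variable paths along the lanes of false literals, and clause paths through true literals. We call this the *assignment family*.

In each reduction, satisfiable formulas have value at most $(v^*+o(1))K$ for a constant $v^*$. Conversely, we show that along any sequence of formulas with $N\to\infty$ and value at most $(v^*+o(1))K$, all but $o(N)$ clauses can be satisfied. So for some $\varepsilon>0$, all sufficiently large no-instances have value at least $(v^*+\varepsilon)K$, as required.

### C.1 The uniform PoU

Fix $n\ge2$, and take $\kappa=1$, $m=9N$ and $A=3mK/n$. The assignment family gives $\mathrm{UNI}\le(4+o(1))K$.

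Suppose a uniform strategy on $j\le m$ paths has cost at most $(4+o(1))K$. Then $g(1/j)=O(1/m)$, so $Ag(1/j)=(3-o(1))Km/j$. In particular, $j\ge m/2$ for large $N$.

Let $\eta=m/j-1$, and let $\pi_0,\pi_2$ be the fractions of short and long paths. Of the $m$ edges $sv^-$ and $C^+t$, a short path uses two, a long path uses none, and every other path uses one. Hence $\pi_0\le\pi_2+\eta$. Also $\pi_0\le N/j<1/2$. Therefore
$$M/K\ge1-\pi_0^n+g(\pi_2)\ge1-\pi_0/2+\pi_2\ge1+\pi_2/2-\eta/2 .$$
By Lemma 1, the cost is at least $(4+\pi_2/2+5\eta/2-o(1))K$. So $\eta,\pi_2,\pi_0=o(1)$, and there are $N-o(N)$ variable paths and $8N-o(N)$ clause paths.

Declare a literal false when a variable path follows its lane. A clause is satisfied if a clause path enters through it and all its variables have variable paths. This covers all but $o(N)$ clauses.

### C.2 The PoU

Take $\kappa=2$ and $A=4K$. Put
$$\gamma_0=\ln\tfrac43,\qquad\gamma_1=\ln\tfrac65,\qquad\gamma_2=\ln\tfrac87,$$
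and choose an integer $n=(\gamma_1+8\gamma_2)N+O(1)$. Note that $\gamma_0<\gamma_1+\gamma_2$, and that $n>1.2N$ for large $N$.

Given an assignment family, choose its variable and clause paths with probabilities proportional to $\gamma_1$ and $\gamma_2$. A given variable path is then used with probability $1/6+o(1)$, and a given clause path with probability $1/8+o(1)$. Hence
$$\mathrm{OPT}\le\big(2+\max(3/6,4/8)+o(1)\big)K=(5/2+o(1))K.$$

Conversely, suppose $F(X)\le(5/2+o(1))K$. Define the *intensity* of a set of paths as $n$ times its probability. A set of intensity $\lambda$ is used with probability at least $1-e^{-\lambda}$.

Long paths have length at least $3K$, so their total intensity is $O(1)$. Since $A=4K$, the paths through any edge have intensity at most $\ln(8/3)+o(1)<1$. The paths entering through variables thus have total intensity at most $N$. As $n>1.2N$, with probability $1-o(1)$ some agent takes a path of length at least $2K$.

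**The constraint at an edge.** Let $\lambda_0,\lambda_1,\lambda_2$ be the intensities of short, variable and clause paths through an edge. Delay this edge, and integrate the tail of the cost over $[0,2K)$, $[2K,4K)$, $[4K,5K)$ and $[5K,6K)$. Uniformly over the edges, we obtain
$$\psi(\lambda):=2(1-e^{-\lambda_0-\lambda_1-\lambda_2})+(1-e^{-\lambda_1-\lambda_2})+(1-e^{-\lambda_2})\le\tfrac12+o(1).$$
Put $y_i=\lambda_i/\gamma_i$. As a function of $y$, $\psi$ is strictly concave, strictly increasing in each coordinate, and equal to $1/2$ at the three unit vectors. It therefore exceeds $1/2$ elsewhere on the simplex $\sum_i y_i=1$. By compactness:

- (i) every edge has $y_0+y_1+y_2\le1+o(1)$;
- (ii) if this sum is $1-o(1)$, then $y$ is within $o(1)$ of a unit vector.

**Almost all variables and clauses are full.** Let $\gamma_0Z_0,\gamma_1Z_1,\gamma_2Z_2$ be the total intensities of the three types. Summing (i) over the edges $sv^-$, and over the edges $C^+t$, gives
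$$Z_0+Z_1\le N+o(N),\qquad Z_0+Z_2\le8N+o(N).$$
Since $\sum_i\gamma_iZ_i=n-O(1)$,
$$\gamma_1(N-Z_0-Z_1)+\gamma_2(8N-Z_0-Z_2)+(\gamma_1+\gamma_2-\gamma_0)Z_0=O(1).$$
Each term is at least $-o(N)$, so each is $o(N)$. Thus $Z_1=N-o(N)$ and $Z_2=8N-o(N)$.

By (i) and Markov's inequality, all but $o(N)$ variables have $y_1=1-o(1)$ on $sv^-$. Likewise, all but $o(N)$ clauses have $y_2=1-o(1)$ on the edge entering $C^-$. Call these variables and clauses *full*.

**Recovering an assignment.** Consider a full variable $v$ for which a copy of $v\vee\bar v$ is also full. All but $o(N)$ variables qualify. Over the two marked edges of this clause, the values of $y_1$ sum to at least $1-o(1)$, and so do the values of $y_2$. By (i), both edges satisfy the hypothesis of (ii). Hence one of them has $y_1=1-o(1)$. Declare the literal of its lane false, and assign the remaining variables arbitrarily.

The value of $y_1$ is constant along a lane. So by (i), every marked edge on the lane of a literal declared false has $y_2=o(1)$. On the other hand, a full clause has a marked edge with $y_2\ge1/3-o(1)$. Every full clause whose variables all qualify is therefore satisfied. This accounts for all but $o(N)$ clauses, and completes the proof of Theorem 7. ∎
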